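# A sharp budget-sensitivity bound for finite-horizon restless multi-armed, multi-action bandits

Claude

*Autonomous unpublished manuscript*

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90C31, 90B36

## 1. Correction to Lemma 1 in Zayas-Cabán *et al.* (2023) [2]

The corrigendum [2] to the paper [1] studies how the optimal cost $V^D$ of a linear program (LP) changes when each activation budget $b_t$ is lowered by $\epsilon_t$. In the notation recalled in Section 2, its main result is the following claim.

**Lemma 1 in [2].** *If $\epsilon_{\max}\le b_{\min}$, then*

$$V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)\le \epsilon_{\max}\,\frac{b_{\max}}{b_{\min}}\left(c_{\max}\sum_{t=1}^T\delta^{t-1}+2\delta^T\phi\right).\tag{1}$$

**This claim is false, so it cannot be proved at its stated strength.** Take $T=2$, $\delta=1$ and $\phi=0$, and start with four sick bandits. A sick bandit left passive costs 1 and stays sick. Activation is free and cures it permanently, and cured bandits cost nothing. With budgets $(2,2)$ the optimal cost is $2+0=2$, and with budgets $(1,1)$ it is $3+2=5$. The left side of (1) is 3 and the right side is 2. With arrivals, even the order estimate $O(T\epsilon_{\max})$ announced in [2] fails.

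We give a short proof of the best possible replacement:

$$V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)\le\sum_{t=1}^T w_t\epsilon_t,\qquad\text{where}\quad w_t=c_{\max}\sum_{s=t}^T\delta^{s-1}+\delta^T\phi.\tag{2}$$

Equality is attained for every choice of $(T,\delta,c_{\max},\phi,\mathbf b,\boldsymbol\epsilon)$. Hence (2) implies (1) at every choice of these parameters for which (1) is valid over all instances. The proof takes the bandits that no longer fit into the budget at time $t$ and leaves them passive from then on. They use no further budget, and each costs at most $w_t$.

The closest earlier argument that we know is that of Ghosh *et al.* [3, Lemma 2], who split an optimal flow to bound the sensitivity of a similar LP to its initial distribution. Zhang and Frazier [4, Section 9.2] bound the effect of rounding the budgets in a discounted two-action model. We claim no novelty for splitting a flow, or for the standard way of reading a randomized policy from it (see [5]). Lemma B below uses the construction of [2].

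Section 2 fixes the notation. Section 3 proves (2) and its sharpness, and locates the error in [2]. Section 4 examines the estimates that were deduced from (1).

## 2. The linear program

There are states $j=1,\dots,J$, actions $a=0,\dots,A$ and periods $t=1,\dots,T$. Action 0 is passive. The data are costs $c_j^a$, initial masses $n_j$, arrivals $\lambda_{jt}$, budgets $b_t$, a discount factor $\delta\in[0,1]$, and transition probabilities $p_{ij}^a$ with $\sum_jp_{ij}^a=1$. A penalty $\phi$ is charged for each unit of mass beyond $m$ that ends in a given set of states $\mathbb U$. All data are non-negative. We write $c_{\max}$, $b_{\max}$ and $\epsilon_{\max}$ for the largest entries, and $b_{\min}$ for the smallest non-zero budget. As in [2], we assume throughout that $0\le\epsilon_t\le b_t$.

For an array $x=\{x_j^a(t)\}$, define the flow into state $j$ after period $t$ and the budget used in period $t$ by

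$$P_j(x,t)=\sum_{a,i}x_i^a(t)\,p_{ij}^a,\qquad B_t(x)=\sum_{a\ge1}\sum_jx_j^a(t).$$

Define the running cost and the final mass in $\mathbb U$ by

$$C(x)=\sum_{t,a,j}\delta^{t-1}c_j^a\,x_j^a(t),\qquad U(x)=\sum_{j\in\mathbb U}P_j(x,T).$$

All four are linear in $x$ with non-negative coefficients. The auxiliary variable $z$ of [2] can be set to its smallest feasible value $(U(x)-m)^+$, and the program becomes

$$\begin{aligned}
\mathrm{LP}(\boldsymbol\epsilon):\quad V^D(\boldsymbol\epsilon)=\min_{x\ge0}\ \ &F(x):=C(x)+\delta^T\phi\,(U(x)-m)^+\\
\text{s.t.}\ \ &\textstyle\sum_ax_j^a(1)=n_j+\lambda_{j1}&&\forall j,\\
&\textstyle\sum_ax_j^a(t)=P_j(x,t-1)+\lambda_{jt}&&\forall j,\ t\ge2,\\
&B_t(x)\le b_t-\epsilon_t&&\forall t.
\end{aligned}$$

We call the equalities the *balance equations*. The feasible set is compact and contains the solution that is always passive, so the minimum is attained.

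## 3. The sharp lemma

Our main result is the following.

**Lemma A.** *The bound (2) holds for every instance. For every choice of $(T,\delta,c_{\max},\phi,\mathbf b,\boldsymbol\epsilon)$, some instance with two states and two actions attains equality.*

*Proof.* The weights $w_t$ do not depend on the budgets, so we may lower the budgets one at a time and add the resulting inequalities. Suppose therefore that only $\epsilon_t$ is non-zero. Let $x$ be optimal for $\mathrm{LP}(\mathbf 0)$, and let $e=B_t(x)-(b_t-\epsilon_t)$ be its excess over the new budget. If $e\le0$, then $x$ remains feasible and we are done. Otherwise $0<e\le\min\{\epsilon_t,B_t(x)\}$.

We select mass $e$ from the bandits active at time $t$ and describe two futures for it. In $u$ it follows the action frequencies of $x$, and in $v$ it stays passive. For $s>t$, set

$$\begin{aligned}
u_j^a(t)&=\frac{e}{B_t(x)}\,x_j^a(t)\quad(a\ge1),&\qquad u_j^a(s)&=\frac{x_j^a(s)}{\sum_{a'}x_j^{a'}(s)}\,P_j(u,s-1)\quad(a\ge0),\\
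v_j^0(t)&=\sum_au_j^a(t),& v_j^0(s)&=P_j(v,s-1).
\end{aligned}$$

Here $0/0=0$, and all other entries of $u$ and $v$ are zero.

We have $0\le u(t)\le x(t)$. If $s>t$ and $0\le u(s-1)\le x(s-1)$, then

$$0\le P_j(u,s-1)\le P_j(x,s-1)\le\sum_ax_j^a(s).$$

This gives $0\le u(s)\le x(s)$ and $\sum_au_j^a(s)=P_j(u,s-1)$, including when the denominator vanishes. By induction, both hold for all $s>t$.

Put $\tilde x=x-u+v$, so that $0\le\tilde x\le x+v$. The arrays $u$ and $v$ have equal mass in each state at time $t$, and afterwards both satisfy the balance equations without arrivals. Thus $\tilde x$ satisfies the balance equations. Also $B_s(\tilde x)=B_s(x)-B_s(u)$, which is at most $b_s$ for every $s$ and equals $b_t-\epsilon_t$ for $s=t$. So $\tilde x$ is feasible for $\mathrm{LP}(\boldsymbol\epsilon)$. Since $v$ has total mass $e$ in every period from $t$ on,

$$V^D(\boldsymbol\epsilon)\le F(\tilde x)\le F(x+v)\le F(x)+C(v)+\delta^T\phi\,U(v)\le V^D(\mathbf 0)+w_te.$$

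As $e\le\epsilon_t$, this proves (2).

For equality, let state 1 be sick and state 2 cured. Action 0 preserves the state, and action 1 leads to state 2. Let $c_1^0=c_{\max}$, let the other costs be zero, and take $\mathbb U=\{1\}$ and $m=0$. Choose initial masses and arrivals such that

$$L_t:=n_1+\sum_{s\le t}\lambda_{1s}\ \ge\ \sum_{s\le t}b_s\qquad\forall t.$$

For example, take $n_1=\sum_tb_t$ with no arrivals, or take $\lambda_{1t}=b_t$. The balance equations give $x_1^0(t)=L_t-\sum_{s\le t}x_1^1(s)$, and $U(x)=x_1^0(T)$. Hence every feasible $x$ satisfies

$$F(x)=c_{\max}\sum_t\delta^{t-1}L_t+\delta^T\phi L_T-\sum_tw_t\,x_1^1(t).$$

The budgets force $x_1^1(t)\le b_t-\epsilon_t$, and the condition on $L_t$ makes equality feasible in all periods at once. That choice is optimal, so $V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)=\sum_tw_t\epsilon_t$. □

To compare (2) with (1), sum the weights to obtain

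$$V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)\le\epsilon_{\max}\left(c_{\max}\sum_{t=1}^Tt\,\delta^{t-1}+T\delta^T\phi\right).\tag{3}$$

The instance above attains (3) when $b_t$ and $\epsilon_t$ are positive constants. So for every $\delta>0$, the coefficient of $c_{\max}$ in (1) is too small once $T\ge2$, and the coefficient of $\phi$ is too small once $T\ge3$.

In particular, take $\lambda_{1t}=b_t=2$, $\epsilon_t=1$, $\delta=c_{\max}=1$ and $\phi=0$, with no initial mass. These data do not depend on $T$, yet the gap is $T(T+1)/2$. This refutes the estimate $O(T\epsilon_{\max})$. Zero costs are not essential, since adding a constant to all costs leaves the gap unchanged.

On the other hand, pairing $t$ with $T+1-t$ shows that $\sum_tt\,\delta^{t-1}\le\frac{T+1}2\sum_t\delta^{t-1}$. By (3), *the bound (1) becomes true when $b_{\max}/b_{\min}$ is replaced by $(T+1)/2$.* The last example shows that no smaller factor depending only on $T$ works.

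A second repair keeps the denominator $b_{\min}$. Let $N_t=\sum_j\big(n_j+\sum_{s\le t}\lambda_{js}\big)$ be the total mass in period $t$.

**Lemma B.** *If some budget is positive, then*

$$V^D(\boldsymbol\epsilon)-V^D(\mathbf 0)\le\frac{\epsilon_{\max}}{b_{\min}}\left(c_{\max}\sum_{t=1}^T\delta^{t-1}N_t+\delta^T\phi N_T\right).\tag{4}$$

*In particular, (1) becomes true when $b_{\max}$ is replaced by $N_T$.*

*Proof.* Let $x$ be optimal for $\mathrm{LP}(\mathbf 0)$, let $y$ be the solution that is always passive, and let $\rho=\max_{t:\,b_t>0}\epsilon_t/b_t\in[0,1]$. The mixture $(1-\rho)x+\rho y$ satisfies the balance equations and uses at most $(1-\rho)b_t\le b_t-\epsilon_t$ of the budget in period $t$. Since $F$ is convex and $F(x)\ge0$, we get $V^D(\boldsymbol\epsilon)\le V^D(\mathbf 0)+\rho F(y)$. Finally, $\rho\le\epsilon_{\max}/b_{\min}$, and $F(y)$ is at most the bracket in (4). □

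This mixture is exactly the array $\tilde x$ built recursively in [2], where $\beta=1-\rho$. Its feasibility is proved correctly there, as is the inequality

$$\sum_j\big[\tilde x_j^0(t)-x_j^0(t)\big]\le\rho b_t,$$

which is [2, (11)]. The error is to infer that $\sum_jc_j^0[\tilde x_j^0(t)-x_j^0(t)]\le c_{\max}\rho b_t$, because the differences can have either sign. In the example of Section 1, at $t=2$, they are $2$ for the sick state and $-1$ for the cured state. Their sum is $\rho b_2=1$, but their cost-weighted sum is 2. The estimate of the terminal penalty in [2] has a similar defect: it applies state by state an identity that holds only after summing over states.

## 4. Impact on other results in Zayas-Cabán *et al.* [1, 2]

Section 4 of [2] uses (1) to supply an LP estimate for each of five results in [1]. We examine those estimates as recorded in [2], under the hypotheses stated below. We have not rechecked the probabilistic analysis in [1], and our counterexamples do not by themselves disprove its asymptotic optimality results.

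Write $V_\theta^D$ for the optimal value when $n_j$, $\lambda_{jt}$, $b_t$ and $m$ are multiplied by $\theta>1$, and assume $0\le\epsilon_t\le\theta b_t$. Put $G=V_\theta^D(\boldsymbol\epsilon)-V_\theta^D(\mathbf 0)$ and $r=\sqrt{d\,\theta\ln\theta}$, where $d>0$ is the parameter appearing in those results.

**Theorem 1 in [1].** Here $\delta=1$ and there are no arrivals. Lemma B gives

$$G\le\epsilon_{\max}\frac{N_1}{b_{\min}}\,(c_{\max}T+\phi).$$

For $\epsilon_{\max}=O(r)$, the estimate $G=O(Tr)$ used in [2] therefore holds provided that $N_1/b_{\min}$ is bounded independently of $T$. Some such proviso is needed, since the instance of Lemma A with $n_1=\sum_tb_t$ and constant $\epsilon_t$ has a gap of order $T^2\epsilon_{\max}$. □

**Propositions 1 and 2 in [1].** Here $\delta<1$, so $w_t\le M\delta^{t-1}$ with $M=c_{\max}/(1-\delta)+\phi$. With or without arrivals, Lemma A gives

$$G\le M\sum_t\delta^{t-1}\epsilon_t.$$

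Thus the bound $O(\sum_t\epsilon_t)$ of [1, Lemma 2], withdrawn in [2], is true for each fixed $\delta<1$. Moreover, if $\epsilon_t\le Kt^kr$ for constants $K$ and $k$, then $G=O(r)$ uniformly in $T$. For such $\boldsymbol\epsilon$, the LP estimate needs neither of the factors $\sqrt{\ln T}$ and $\sqrt{T\ln T}$ that appear in [2]. □

**Theorem 2 in [1].** Here $\delta=1$ and arrivals are allowed, and [2] uses $G=O(T^{3/2}r)$. For $\epsilon_t$ of order $\sqrt t\,r$, Lemma A shows that the worst-case order is instead

$$r\sum_t(T-t+1)\sqrt t=\Theta(T^{5/2}r).$$

This order is attained with constant arrivals and budgets. A relative estimate is still available if all costs are at least some $c_{\min}>0$. Then $V_\theta^D(\mathbf 0)\ge c_{\min}\theta\sum_tN_t$, and for a non-empty system Lemma B gives

$$\frac{G}{V_\theta^D(\mathbf 0)}\le\frac{c_{\max}+\phi}{c_{\min}}\cdot\frac{\epsilon_{\max}}{\theta\,b_{\min}}.$$

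For the same $\boldsymbol\epsilon$, and $b_{\min}$ bounded away from zero, this is $O\big(\sqrt{d\,T\ln\theta/\theta}\big)$. □

**Proposition 3 in [1].** Here bandits may leave. Suppose that departure is represented by a cost-free absorbing state outside $\mathbb U$, which a passive bandit enters with probability at least $\eta>0$ in each period. In the proof of Lemma A, the mass of $v(s)$ outside that state is then at most $e(1-\eta)^{s-t}$. Hence $C(v)\le e\,c_{\max}/\eta$, and the same proof yields

$$G\le\left(\frac{c_{\max}}{\eta}+\phi\right)\sum_t\epsilon_t.$$

Under this hypothesis, with $\eta$ fixed, the estimate $G=O(T\epsilon_{\max})$ used in [2] is valid. □
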